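# When a stability monitor traps the learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Kim showed that any online learning algorithm can safely control a linear system if a monitor screens its gains, so that every $N$ consecutive closed-loop matrices multiply to a contraction. This guarantee does not say whether learning remains possible. We ask whether a learner that starts from one gain the monitor is willing to hold can ever get to another. We prove that it may be trapped forever, even in a system with two states, and that deciding whether it is trapped is PSPACE-hard for every fixed $N\ge2$. Merely deciding whether some gain passes the test is NP-hard. Both results hold for unconstrained, full-state feedback. Conversely, we prove that every linear system has coordinates in which the monitor has no traps, whatever the value of $N$.

## 1 Introduction

One attractive way to make online learning safe is to leave the learning algorithm alone, and give a separate monitor a veto over its updates. Ng and Kim [15] proposed such a monitor for linear systems, and proved that it keeps the system stable under *any* learner. But a monitor that vetoed everything would do this too. We would also like to know that a good controller, once found, can be put into service. Suppose that the present gain and a better gain each pass the monitor's test when held constant. Is there a sequence of proposals, however slow or indirect, that leads from the first to the second?

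To our knowledge, this question has not been studied. Theorem 3.5 of [15] says that slow switching among finitely many stable gains is accepted if the monitor's window is long enough, but that length depends on gains the learner has yet to discover. Later supervisors (e.g., [14, 13, 8]) rely on fallback controllers or dwell times, and are analyzed for cost or regret. What is known about state feedback suggests that the answer should be yes: the stabilizing gains form a connected set [7], and gradient descent finds the optimal one [11]. The standard negative results, NP-hardness [4] and exponentially many connected components [12], impose bounds or a sparsity pattern on the gain. In this paper, we show that a window of length two produces both phenomena with no constraint on the gain, and makes the question above PSPACE-hard. The monitor's test is a finite-step Lyapunov condition [1, 2], so we also obtain that designing state feedback for a given two-step quadratic Lyapunov function is NP-hard. We then show that one change of coordinates, depending only on the plant, removes every trap.

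## 2 Preliminaries

We consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_tx_t,$$

where $x_t\in\mathbb R^n$, the $w_t$ are disturbances, and $B$ has full column rank. The **dynamics matrix** of a gain $K$ is $D=A+BK$, and we decorate $D$ in the same way as $K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the largest singular value.

The monitor of [15] has a window length $N$ and a threshold $\rho=1-\epsilon\in(0,1)$. Call a gain **admissible** if $\|D^N\|<\rho$. The monitor starts from an admissible $K_0$, and puts $K_t=K_0$ for $t<0$. At each time $t\ge1$ the learner proposes a gain $\hat K_t$, and the monitor checks whether¹

$$\|\hat D_t^{\,j}D_{t-1}\cdots D_{t-N+j}\|<\rho\qquad\text{for } j=1,\dots,N. \tag{1}$$

If so, it sets $K_t=\hat K_t$. Otherwise it sets $K_t=K_{t-1}$. In either case $K_t$ is admissible, and for $N\ge2$ we have

$$\|D_t^{N-1}D_{t-1}\|<\rho. \tag{2}$$

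### 2.1 Reachability

**Definition.** An admissible gain $K_*$ is **reachable** from $K_0$ if some finite sequence of proposals results in $K_t=K_*$.

Thus, if $K_*$ is not reachable, no learner can install it, even one that knows $A$, $B$ and $K_*$ in advance. When $N=1$, the admissible gains form a convex set, and each of them is accepted at once. For larger $N$ a direct jump may be rejected, and it is natural to try small steps instead. The following is a version of the classical argument for slowly varying systems [9].

**Proposition 2.1:** *Let $K(s)$, $0\le s\le1$, be a Lipschitz path of admissible gains. Then $K(1)$ is reachable from $K(0)$. More precisely, suppose that $\ell,\beta,\gamma>0$ satisfy*

$$\|D(s)-D(s')\|\le\ell|s-s'|,\qquad \max_{0\le j\le N}\|D(s)^j\|\le\beta,\qquad \|D(s)^N\|\le\rho-\gamma$$

*for all $s,s'$. Then $T=\lceil2\ell N^2\beta^2/\gamma\rceil$ proposals suffice.*

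**Proof.** Such constants exist by compactness. Propose $K(t/T)$ at time $t$, and suppose that all earlier proposals were accepted. Each product in (1) then has $N$ factors of the form $D+E$, where $D=D(t/T)$ and $\|E\|\le\delta=N\ell/T$. When we expand the product, a term containing $k$ of the $E$'s has norm at most $\beta^{k+1}\delta^k$. Since $N\beta\delta\le1$, the product differs from $D^N$ by at most $\beta((1+\beta\delta)^N-1)<2N\beta^2\delta\le\gamma$. So the proposal is accepted. □

A trap therefore requires both that the admissible set be disconnected and that the monitor forbid jumps across the gap.

## 3 Checking for reachability

Fix $N\ge2$ and a rational $\rho\in(0,1)$. We will build a plant whose admissible gains encode the solutions of a combinatorial problem. The difficulty is that every entry of $K$ is free, so any structure must be enforced by the test itself. We arrange for the test to detect whether a part of $K$ nearly commutes with a fixed diagonal matrix. This makes that part nearly block diagonal, and a small quadratic term then imposes one constraint on each block.

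A **labeling problem** consists of two disjoint finite sets of labels $I$ and $J$, each partitioned into groups of at most four labels, and $d\ge1$ **conflicts** $(i_p,j_p)\in I\times J$. A **selection** contains one label from each group. It is a **solution** if it does not contain both labels of any conflict. Two solutions are **connected** if we can pass from one to the other through solutions, changing one group at a time. We use two facts.

* Deciding whether a solution exists is NP-hard. Given a 3-CNF formula, let the groups of $I$ be the truth values of each variable, and the groups of $J$ the literals of each clause. A truth value conflicts with the literals that it falsifies.
* Deciding whether two solutions are connected is PSPACE-hard, and connected solutions can be superpolynomially many changes apart. Bonsma and Cereceda [5] proved both statements for proper 4-colorings of bipartite graphs, recolored one vertex at a time. This is the labeling problem with one group per vertex and four conflicts per edge.

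Given a labeling problem, define the following constants, in order:

$$\alpha=\frac\rho8,\qquad m_1=100d,\qquad \omega=\frac{m_1}\alpha,\qquad L=\frac\omega\alpha,\qquad \theta=\frac1{200dL^2},\qquad \mu=\frac{\alpha}{2d\omega},$$

$$m_2=\frac{200\omega}\theta,\qquad H=\alpha+2m_1+dm_2+\frac{m_2}\mu,\qquad \tau=\frac{\alpha\mu\theta}{200NHL}.$$

These numbers and their reciprocals are polynomially bounded in $d$.

We view $\mathbb R^{2d}$ as $d$ blocks of size two, one for each conflict. Let $\Lambda$ and $S$ be block diagonal, with $p$-th blocks $pI_2$ and $S_0=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ respectively. For $2d\times2d$ matrices $X$ and $X'$, put

$$\mathcal E(X',X)=X'(\Lambda+\theta SX)-\Lambda X.$$

Let $f_1=(1,0,1,0,\dots)^T$ and $f_2=(0,1,0,1,\dots)^T$, and let $\Pi$ be the orthogonal projector onto their span. For $z\in\mathbb R^{I\cup J}$, let $\Phi z\in\mathbb R^{2d}$ have $p$-th block $(z_{i_p},z_{j_p})$, and let $X_z=\operatorname{diag}(\Phi z)$. Let $\mathcal Z$ be the space of vectors $z$ that sum to zero on every group, and $P$ the orthogonal projector onto $(\Phi\mathcal Z)^\perp$. We identify selections with their indicator vectors, fix an arbitrary selection $\bar z$, and write $\bar X=X_{\bar z}$.

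Call $z\ge0$ a **fractional solution** if it sums to one on every group and $z_{i_p}z_{j_p}=0$ for all $p$. For such $z$,

$$\|X_z\|\le1,\qquad \|X_z-\bar X\|\le1,\qquad P(X_z-\bar X)\Pi=0,\qquad \mathcal E(X_z,X_z)=0. \tag{3}$$

The third relation holds because $(X_z-\bar X)f_1=\Phi v$, where $v\in\mathcal Z$ equals $z-\bar z$ on $I$ and zero on $J$, and similarly for $f_2$. The fourth holds because $X_z$ commutes with $\Lambda$, and the $p$-th block of $X_zSX_z$ is $z_{i_p}z_{j_p}S_0$.

We first show that a matrix which only approximately satisfies these equations still encodes a solution. Call $X$ **nearly feasible** if

$$\|X\|\le L,\qquad \|P(X-\bar X)\Pi\|\le\frac1{100d},\qquad \|\mathcal E(X,X)\|\le\frac\theta{100}. \tag{4}$$

Let $a_p,b_p$ be the two diagonal entries of the block $X_{pp}$. We say that $X$ **supports** a selection if $a_p\ge1/5$ whenever $i_p$ is selected, and $b_p\ge1/5$ whenever $j_p$ is selected. In particular, $X_\sigma$ supports $\sigma$.

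**Lemma 3.1:** *(i) Every nearly feasible matrix supports a selection. (ii) Let $X,X'$ be nearly feasible, with $\|\mathcal E(X',X)\|\le\theta/100$. If $X$ supports $\sigma$ and $X'$ supports $\sigma'$, then $\sigma$ and $\sigma'$ are connected solutions.*

**Proof.** The $(p,q)$ block of $\mathcal E(X,X)$ is $(q-p)X_{pq}+\theta(XSX)_{pq}$. For $p\ne q$, this gives

$$\|X_{pq}\|\le2\theta L^2=\frac1{100d}. \tag{5}$$

For $p=q$, it gives $\|\sum_rX_{pr}S_0X_{rp}\|\le1/100$. The terms with $r\ne p$ have total norm at most $10^{-4}$, and the upper right entry of $X_{pp}S_0X_{pp}$ is $a_pb_p$. Hence

$$|a_pb_p|<1/50\qquad\text{for all }p. \tag{6}$$

(i) Since $|f_k|=\sqrt d$, there are $v^1,v^2\in\mathcal Z$ with $|(X-\bar X)f_k-\Phi v^k|\le1/100$. Let $z$ equal $\bar z+v^1$ on $I$ and $\bar z+v^2$ on $J$. The first entry of the $p$-th block of $Xf_1$ is within $1/100$ of $z_{i_p}$. By (5), it is also within $1/100$ of $a_p$. So $|a_p-z_{i_p}|\le1/50$, and using $f_2$ we get $|b_p-z_{j_p}|\le1/50$. As $z$ sums to one on every group, each group has a label at which $z\ge1/4$. These labels form a supported selection.

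(ii) We have $(X'-X)(\Lambda+\theta SX)=\mathcal E(X',X)-\mathcal E(X,X)$. The smallest singular value of $\Lambda+\theta SX$ is at least $1-\theta L\ge1/2$, so $\|X'-X\|\le4\theta/100\le1/100$. If $\sigma\cup\sigma'$ contained both labels of conflict $p$, the entries $a_p,b_p$ of $X$ would both be at least $0.19$, contradicting (6). Thus every selection inside $\sigma\cup\sigma'$ is a solution, and we can change $\sigma$ to $\sigma'$ one group at a time. □

We now define the plant. Its input is $u\in\mathbb R^{2d}$, and its state is $x=(y,c_1,\dots,c_N)$, with $y\in\mathbb R^{2d}$ and $c_j\in\mathbb R^{6d}$. Writing $^+$ for the next value, the undisturbed dynamics are

$$
\begin{aligned}
y^+&=\mu(\Lambda y+\theta Su),\\
c_1^+&=\big(\alpha u,\ \ m_1P(u-\bar Xy),\ \ -m_2\Lambda u\big),\\
c_2^+&=c_1+(0,\ 0,\ m_2u/\mu),\\
c_j^+&=c_{j-1}\qquad(j\ge3).
\end{aligned}
$$

We measure the state in the norm

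$$\|x\|_*^2=|\Pi y|^2+\omega^2|y-\Pi y|^2+\tau^2\sum_{j<N}|c_j|^2+|c_N|^2.$$

When $N=2$, and only then, we append two more blocks $c_3,c_4$, also obeying $c_j^+=c_{j-1}$. We then add $\tau^4|c_3|^2+\tilde\rho^{\,2}|c_4|^2$ to the squared norm, where $\tilde\rho=\rho-\tau^2/2$.

In all cases $\|x\|_*=|Wx|$ for an invertible rational matrix $W$. Replacing $(A,B,K)$ by $(WAW^{-1},WB,KW^{-1})$ turns the induced matrix norm $\|\cdot\|_*$ into the largest singular value. We may therefore carry out the analysis in $\|\cdot\|_*$.

The blocks $c_j$ form a delay line, which presents the first two inputs to the test. Specifically, for any initial state and any inputs,

$$c_N(N)=\big(\alpha u_0,\ \ m_1P(u_0-\bar Xy_0),\ \ m_2(u_1/\mu-\Lambda u_0)\big). \tag{7}$$

**Lemma 3.2:** *If $z$ is a fractional solution, then the gain $K_z$ given by $u=X_zy$ is admissible.*

**Proof.** Take $\|x_0\|_*\le1$, so that $|y_0|\le1$ and $|y_0-\Pi y_0|\le1/\omega$. We have $|y_{t+1}|\le2d\mu|y_t|=(\alpha/\omega)|y_t|$ and $|u_t|\le|y_t|\le1$. Hence $y_N$ has weighted norm at most $\alpha$.

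The first component of (7) has norm at most $\alpha$. By (3), the second has norm at most $m_1/\omega=\alpha$, and the third is $m_2\mathcal E(X_z,X_z)y_0=0$. For $j<N$, the block $c_j(N)$ depends only on the $u_t$ and $y_t$, and has norm at most $H$. These blocks have total weighted norm at most $\tau NH\le\alpha$. For $N\ge3$, we conclude that $\|D_z^N\|_*\le4\alpha<\rho$.

For $N=2$, the block $c_3(2)=c_1(0)+(0,0,m_2u_0/\mu)$ has weighted norm at most $\tau^2(1/\tau+H)\le\alpha$. So the blocks other than $c_4(2)$ depend only on $(y_0,c_1(0))$, through a map of norm at most $5\alpha$. The remaining block is $c_4(2)=c_2(0)$, which has weight $\tilde\rho$. Hence $\|D_z^2\|_*\le\max(5\alpha,\tilde\rho)<\rho$. □

**Lemma 3.3:** *Let $K,K'$ be any gains, and let $X,X'$ be their blocks acting on $y$. Suppose that $\|D^N\|_*$, $\|D'^N\|_*$ and $\|D'^{N-1}D\|_*$ are at most $\rho$. Then $X$ and $X'$ are nearly feasible, and $\|\mathcal E(X',X)\|\le\theta/100$. If $N\ge3$, it is enough that the three norms be at most $1$.*

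**Proof.** The first component of (7) shows that $|Kx|$ and $|K'x|$ are at most $\|x\|_*/\alpha$ for every $x$. In particular, $\|X\|\le\omega/\alpha=L$. We claim that if $x$ vanishes outside the blocks $c_1,c_2$, then

$$|K'x|\le\frac\tau\alpha\big(|c_1|+|c_2|\big). \tag{8}$$

For $N\ge3$ this is immediate, since both blocks have weight $\tau$. For $N=2$ we must treat $c_2$ separately. Run $K'$ from a state $x$ that vanishes outside $c_2$. Two steps later this block has moved to $c_4$, so (7) gives

$$\alpha^2|K'x|^2+\tilde\rho^{\,2}|c_2|^2\le\rho^2|c_2|^2.$$

Since $\rho^2-\tilde\rho^{\,2}\le\tau^2$, (8) follows.

Now start from $x_0=(y_0,0,\dots,0)$ with $|y_0|=1$, and apply $K$ once and then $K'$. We have $u_0=Xy_0$ and $|c_N(N)|\le\|x_0\|_*\le\omega$. If $y_0=\Pi y_0$, then $\|x_0\|_*=1$, so the second component of (7) gives $\|P(X-\bar X)\Pi\|\le1/m_1$.

For general $y_0$, the only blocks that can be nonzero at time 1 are $y_1=\mu(\Lambda+\theta SX)y_0$, $c_1(1)$ and $c_2(1)$. Moreover, $|c_1(1)|+|c_2(1)|\le HL$. By (8), $u_1=X'y_1+r$ with $|r|\le\tau HL/\alpha$. The third component of (7) is therefore $m_2(\mathcal E(X',X)y_0+r/\mu)$, and so

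$$\|\mathcal E(X',X)\|\le\frac\omega{m_2}+\frac{\tau HL}{\alpha\mu}\le\frac\theta{100}.$$

Applying the same argument to the pairs $(K,K)$ and $(K',K')$ gives the remaining parts of (4). □

**Theorem 3.4:** *Fix any $N\ge2$ and any rational $\rho\in(0,1)$.*

1. *Given rational $A,B$ and admissible rational gains $K_0,K_*$, it is PSPACE-hard to decide whether $K_*$ is reachable from $K_0$.*
2. *Given rational $A,B$, it is NP-hard to decide whether an admissible gain exists. For $N\ge3$, it is NP-hard to approximate $\inf_K\|(A+BK)^N\|$ within any constant factor.*
3. *There are plants with $2^{\Omega(n)}$ admissible gains, none reachable from another. Their admissible sets have $2^{\Omega(n)}$ connected components.*
4. *There are instances in which $K_*$ is reachable, but only after a number of accepted updates superpolynomial in $n$. In these instances the entries of $A,B,K_0,K_*$ are polynomially bounded, and both gains are admissible with an inverse-polynomial margin.*

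**Proof.** The plant has $n=O(d)$ states and can be written down in polynomial time. We claim that, for solutions $\sigma$ and $\sigma'$, the gain $K_{\sigma'}$ is reachable from $K_\sigma$ if and only if $\sigma$ and $\sigma'$ are connected.

Suppose two solutions differ in one group. That group lies inside $I$ or inside $J$, so each product $z_{i_p}z_{j_p}$ is affine along the segment between them, and hence vanishes on it. Connected solutions are thus joined by a polygonal path of fractional solutions. Lemma 3.2 and Proposition 2.1 now give reachability.

Conversely, let $K_0=K_\sigma,K_1,\dots,K_T=K_{\sigma'}$ be a run of the monitor, with $T\ge1$. By (2), Lemma 3.3 applies to each consecutive pair. Using Lemma 3.1(i), choose a supported selection at each time, taking $\sigma$ first and $\sigma'$ last. By Lemma 3.1(ii), consecutive choices are connected solutions. This proves the claim, and with it part 1.

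Each accepted update accounts for at most one change per group, since we may keep the same selection after a rejection. So the superpolynomial distances of [5] give part 4. The bounds on the entries and margins follow from our choice of constants and the proof of Lemma 3.2.

For part 2, a solution gives an admissible gain by Lemma 3.2. An admissible gain gives a solution by Lemmas 3.3 and 3.1, with $K'=K$. If $N\ge3$ and there is no solution, the same lemmas show that every gain has $\|D^N\|_*>1$. Since $\rho$ may be any constant, the approximation statement follows.

For part 3, take $k$ pairs of two-label groups, with two conflicts in each pair forcing its groups to agree. Then $d=2k$, and there are $2^k$ solutions, no two of them connected. Their gains lie in different components, by Proposition 2.1 and the fact that a connected open set is polygonally connected. □

Theorem 3.4 rules out an efficient general check for traps, unless P = PSPACE. However, the monitor may be run in any coordinates $x'=Mx$ without losing its stability guarantee.² We now prove a converse: this freedom is always enough to remove the traps.

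**Theorem 3.5:** *For every pair $(A,B)$ there is an invertible $M$ such that, in the coordinates $Mx$, the following holds for all $N$ and $\rho$. The admissible set is empty or contractible, and every admissible $K_*$ is reachable from every admissible $K_0$. If both gains satisfy $\max_{0\le j\le N}\|D^j\|\le\beta$ and $\|D^N\|\le\rho-\gamma$, with $\gamma>0$, then $\lceil8nN^2\beta^3/\gamma\rceil$ proposals suffice.*

**Proof.** We use Brunovský's canonical form [6], with the uncontrollable part split off.³ In suitable coordinates, the dynamics matrices are exactly

$$D=\begin{bmatrix}A_c+F&G\\0&A_u\end{bmatrix}. \tag{9}$$

Here $A_u$ is fixed, and $A_c$ shifts along chains of coordinate vectors $e_{i,1}\mapsto e_{i,2}\mapsto\cdots\mapsto e_{i,\nu_i}\mapsto0$. The matrices $F$ and $G$ are arbitrary in the rows $(i,1)$ and zero in all other rows.

For $s\in\mathbb C$, define $Z_s$ by $Z_se_{i,k}=s^ke_{i,k}$, and consider the two matrix polynomials

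$$U(s)=\begin{bmatrix}A_c+F&sG\\0&A_u\end{bmatrix},\qquad V(s)=\begin{bmatrix}A_c+FZ_s&0\\0&A_u\end{bmatrix}.$$

For real $s$, both have the form (9). Also $U(1)=D$, $U(0)=V(1)$, and $V(0)=\operatorname{diag}(A_c,A_u)$.

For $s\ne0$ we have $sZ_s^{-1}A_cZ_s=A_c$ and $sZ_s^{-1}F=F$, and therefore

$$A_c+FZ_s=s\,Z_s^{-1}(A_c+F)Z_s.$$

When $|s|=1$ the matrix $Z_s$ is unitary, so $\|V(s)^j\|=\|V(1)^j\|$ for every $j$. For such $s$, the matrix $U(s)$ is conjugate to $D$ by the unitary matrix $\operatorname{diag}(sI,I)$, so $\|U(s)^j\|=\|D^j\|$. The maximum modulus principle now gives, for all $|s|\le1$ and all $j$,

$$\|U(s)^j\|\le\|D^j\|,\qquad \|V(s)^j\|\le\|U(0)^j\|\le\|D^j\|. \tag{10}$$

Lower $s$ from 1 to 0, first in $U$ and then in $V$. This path depends continuously on $D$, always ends at the same matrix, and by (10) preserves admissibility. So it contracts the admissible set to a point.

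Finally, follow the path from $D_0$, and then follow the path from $D_*$ backwards. Each of the four legs is a polynomial of degree at most $n$, bounded by $\beta$ on the unit disc. By Bernstein's inequality its derivative is bounded there by $n\beta$. Proposition 2.1 therefore applies with $\ell=4n\beta$. □

The second stage scales all controllable poles by $s$, which is the classical way to contract the set of stable polynomials (see [10]). What we need in addition is (10), which controls the norm of every power along the way.

If the monitor must remain in the original coordinates, let $\kappa=\|M\|\|M^{-1}\|$. Changing coordinates in either direction multiplies matrix norms by at most $\kappa$. The same path thus shows that $K_*$ is reachable from $K_0$ whenever

$$\max(\|D_0^N\|,\|D_*^N\|)<\rho/\kappa^2. \tag{11}$$

## 4 An example

The plants of Section 3 are large and artificial. We now show that traps also occur in a very ordinary system, a stable mode that is weakly coupled to its actuator:

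$$A=\begin{bmatrix}1/2&\eta\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[\,g\ \ h\,],\qquad D=\begin{bmatrix}1/2&\eta\\g&h\end{bmatrix}.$$

The learner starts from $K_0=0$. It would like to install the deadbeat gain $K_*=[\,-1/(4\eta),\ -1/2\,]$, for which $D_*^2=0$.

**Proposition 4.1:** *Let $N\ge2$, $1/2\le\rho<1$ and $0<\eta\le300^{-N}$. Then $K_0$ and $K_*$ are admissible, and $K_*$ is reachable from $K_0$ if and only if $N$ is even.*

**Proof.** If $g=0$ and $-1/2\le h\le0$, then $\|D^N\|\le(1/2+\eta)^N<\rho$. So these gains are admissible, as is $K_*$. If $h=-1/2$, then $D^2=(1/4+\eta g)I$. For even $N$, we can therefore move $h$ to $-1/2$, and then $g$ to $-1/(4\eta)$, through admissible gains. Proposition 2.1 gives reachability.

Now let $N$ be odd. We show by induction on time that every gain in force has $|g|\le C=2^{N+1}$, which excludes $K_*$. Put $C'=6^NC$. Since $4N^2\le4^N$, our bound on $\eta$ implies

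$$N^23^N\eta C'\le2^{-N-1}. \tag{12}$$

Every admissible gain has $|\operatorname{tr}D|<2$, and so $|h|<5/2$.

Consider $k\le N$ admissible gains with $|g|\le\Gamma$, where $\Gamma$ is $C$ or $C'$. Let $\xi$ be the product of their dynamics matrices applied to $e_1=(1,0)^T$. Rescaling the second coordinate by $1/\Gamma$ turns each factor into $\left[\begin{smallmatrix}1/2&\eta\Gamma\\g/\Gamma&h\end{smallmatrix}\right]$. This has norm at most 3, with or without its upper right entry. Deleting those entries one at a time, we obtain

$$|\xi_1-2^{-k}|\le k3^k\eta\Gamma,\qquad |\xi_2|\le3^k\Gamma. \tag{13}$$

Suppose that all gains before time $t$ obey the bound $C$, and that $[\,g\ \ h\,]$ is accepted at time $t$. By (12) and (13), the vector $\xi=D_{t-1}\cdots D_{t-N+1}e_1$ has $\xi_1\ge2^{-N}$ and $|\xi_2|\le3^{N-1}C$. The test $j=1$ in (1) gives $|g\xi_1+h\xi_2|\le1$. Hence

$$|g|\le2^N\big(1+\tfrac52\,3^{N-1}C\big)\le C'.$$

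The test $j=N$ improves this bound. Unrolling the second row of the new matrix $D$ gives

$$(D^N)_{21}=g\sum_{k=0}^{N-1}h^{N-1-k}(D^k)_{11}.$$

By (13) with $\Gamma=C'$, and (12), the sum is within $2^{-N-1}$ of $q=\sum_{k=0}^{N-1}h^{N-1-k}2^{-k}$. If $h\ge0$, then $q\ge2^{1-N}$. If $h<0$, then because $N$ is odd,

$$q=\frac{2^{-N}+|h|^N}{1/2+|h|}\ge\tfrac12\max(1/2,|h|)^{N-1}\ge2^{-N}.$$

So the sum is at least $2^{-N-1}$, and $|(D^N)_{21}|\le1$ gives $|g|\le C$. □

Thus, lengthening the window by one step can create a trap. The characteristic polynomial of $D$ takes the value $-\eta g$ at $1/2$. So for odd $N$, some pole stays within $\sqrt{\eta C}$ of $1/2$ forever, whatever the learner does.

The example also shows that some power of $\kappa$ is needed in (11). We may take $M^{-1}=[\,B\ \ D_*B\,]$, which gives $\kappa\le2/\eta$. With $\eta=300^{-N}$ and $N$ large and odd, both gains satisfy $\|D^N\|<\rho/\kappa^{1/10}$, and yet $K_*$ is unreachable.

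## 5 Discussion

The traps arise because the monitor requires *every* window to contract. A designer who needs only stability can avoid them by using disjoint windows, as in the usual dwell-time arguments. At time $t=kN+i$, with $1\le i\le N$, run only the tests $j=N$ and $j=N-i+1$ of (1). Every gain in force is still admissible, and induction on $i$ gives $\|D_t^{N-i+1}D_{t-1}\cdots D_{kN+1}\|<\rho$. So each block of times $kN+1,\dots,kN+N$ contracts. If the proposals are bounded, as assumed in [15], products of dynamics matrices decay geometrically and the system is bounded-input bounded-output stable. Any admissible gain proposed at the start of a block is accepted. This removes the traps, although finding a first admissible gain for a prescribed $N$ remains NP-hard.

We have not determined the exact complexity of reachability. For $N=2$, the monitor remembers only the current gain. By Proposition 2.1, reachability then reduces to a search in a finite directed graph on the components of the admissible set, and this graph is computable by cylindrical algebraic decomposition [3]. For $N\ge3$ the monitor remembers several gains, and this argument fails. We do not know whether reachability is decidable in that case.

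## Footnotes

¹ In [15], the tests are displayed with weak inequalities, and the acceptance rule is worded with strict ones. Our reachability proofs establish the strict inequalities and our impossibility proofs use only the weak ones, so the numbered results hold under either acceptance rule.

² A reparameterization of this kind is suggested in [15] for a different purpose, namely to shorten the window.

³ Start from the Kalman decomposition, with the controllable part in Brunovský form and coupling block $A_{12}$. The substitution $x_c\mapsto x_c+Yx_u$ replaces $A_{12}$ by $A_{12}+YA_u-A_cY$. Choose the rows of $Y$ by $Y_{i,\nu_i}=0$ and $Y_{i,k-1}=(A_{12})_{i,k}+Y_{i,k}A_u$. Only the rows $(i,1)$ of the coupling then remain, and these are absorbed into $G$.
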